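# Tight Rates for Variance-Reduced Federated Bilevel Optimization: Global versus Local Lower Level Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBiOAcc and FedBiOAcc-Local, due to Li, Huang and Huang, solve federated bilevel problems by combining local steps with momentum-based variance reduction. We determine the worst-case rates of both algorithms, up to constant factors, in the numbers of clients, local steps and rounds and in the batch size.

With a global lower level problem, $M$ clients and batch size $b$, the best tuning needs $\Theta(\epsilon^{-1}+(bM)^{-1/3}\epsilon^{-7/6})$ rounds. This disproves the published $O(\epsilon^{-1})$ guarantee for small batches, and also that of the single-level method STEM.

With local lower level problems there is a second obstruction, which no number of clients removes: $N$ samples per client and $R$ rounds must satisfy $bNR^3=\Omega(\epsilon^{-5})$. Both obstructions disappear if one step per round uses a larger batch, and our rates give the exact order of the size required.

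## 1 Introduction

Hyper-parameter tuning, data cleaning and representation learning can all be written as bilevel problems. In federated learning, the data for both levels are spread over $M$ clients, and communication is expensive. Li, Huang and Huang [1] study two formulations. The first has a global lower level problem:

$$\min_x\ h(x)=\frac1M\sum_{m=1}^M f^{(m)}(x,y_x),\qquad y_x=\arg\min_y\frac1M\sum_{m=1}^M g^{(m)}(x,y).\tag{1}$$

The second has local lower level problems:

$$\min_x\ h(x)=\frac1M\sum_{m=1}^M f^{(m)}(x,y_x^{(m)}),\qquad y^{(m)}_x=\arg\min_y g^{(m)}(x,y).\tag{2}$$

Their algorithms run STORM [2] on each client and average every $I$ steps. For (1) they state $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1.5})$ samples, even with a constant batch size. For (2) they observe that averaging moves the target of each lower level variable. The last lines of the proof of their Theorem D.12 then give $\epsilon^{-7/6}$ rounds for a constant batch size. This raises a question: *is the exponent $7/6$ an artifact of the analysis, and what do local lower level problems really cost these algorithms?*

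**Table 1.** Squared gradient norm after $R$ rounds of $I$ local steps with batch size $b$. The last column gives the rounds needed when $b=O(1)$ and each client uses $O(\epsilon^{-1.5})$ samples.

| Lower level | Result | Rate | Rounds |
|---|---|---|---|
| Global | [1, Thm 3.6], disproved here | $O\big(R^{-1}+(bMIR)^{-2/3}\big)$ | $O(\epsilon^{-1})$ |
| Global | **Theorem 3.5** | $\Theta\big(R^{-1}+(bMIR)^{-2/3}+(bM)^{-2/7}R^{-6/7}\big)$ | $\Theta(\epsilon^{-1}+M^{-1/3}\epsilon^{-7/6})$ |
| Local, with lower level batch $bM$ | [1, Thm D.12] | $O\big(I^{1/2}R^{-1}+(bMIR)^{-2/3}\big)$ | $O(\epsilon^{-1}+M^{-1/3}\epsilon^{-7/6})$ |
| Local | **Theorem 4.1** | $\Theta\big(R^{-1}+(bIR)^{-2/3}+(bM)^{-2/7}R^{-6/7}+(b^2I)^{-1/5}R^{-4/5}\big)$ | $\Theta(\epsilon^{-7/6})$ for all $M\ge2$ |

The exponent is real, and it is already present in (1). Our **contributions** are as follows.

1. We prove matching bounds for FedBiOAcc. The lower bound holds at every iterate, with high probability, for all tunings in a class that contains the constant and the published schedules. It extends to STEM [3].
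2. We prove matching bounds for FedBiOAcc-Local, with the two levels tuned separately. The formulations differ: with constant batches, enough clients restore $O(\epsilon^{-1})$ rounds at $O(\epsilon^{-1.5})$ samples for (1), but never for (2).
3. We allow a separate batch size $b'$ at the synchronization step and find the exact dependence on it. Taking $b'=Ib$ at most doubles the number of samples and restores $O(\epsilon^{-1})$ rounds in both cases.

**Notations.** A bar denotes the average over clients. A point is $\epsilon$-stationary if $\|\nabla h(x)\|^2\le\epsilon$. We write $T=IR$. The symbols $\gtrsim$ and $\asymp$ hide constant factors. We identify $\mathbb C$ with $\mathbb R^2$ and use the real inner product.

## 2 Related Works

Federated bilevel methods include FedNest [4], SimFBO [5] and the algorithms of [1]. Local STORM with averaged momenta comes from STEM [3], and it has also been used for minimax problems [6]. The rate stated for STEM appears in later comparisons [7, 8], and we know of no earlier counterexample to it.

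Other single-level methods reach $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1.5})$ samples by different updates [7, 9]. Our bounds do not affect them. Local MixVR [10] uses accumulated gradients to carry a STORM estimator across a synchronization, so the idea of spending more samples on that step is not new. We show that it is necessary here and determine the amount.

The known bounds for general classes of algorithms are $\Omega(\epsilon^{-1})$ rounds and $\Omega(\epsilon^{-1.5})$ samples [9, 11, 12]. Recent bilevel lower bounds concern the condition number and first-order oracles on one machine [13, 14]. Algorithm-specific lower bounds are known for FedAvg [15, 16], but they do not cover variance reduction.

We borrow three standard devices: splitting a chain between clients [9, 17], exploiting client drift [15], and placing hard instances on disjoint coordinates [16]. The main new ingredients are the drift instance of Appendix A.3, the noise construction of Appendix A.4, and the bilevel instances of Appendix B. Our upper bound uses a potential function of the kind in [1, 18].

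## 3 Federated Bilevel Optimization

### 3.1 Assumptions

Each $f^{(m)}$ and $g^{(m)}$ is an expectation over a sample $\xi$. A problem is *$(L,\mu)$-regular* if it satisfies the following.

**Assumption 3.1.** Every $f^{(m)}(\cdot;\xi)$ is $L$-smooth with gradient norm at most $L$. Every $g^{(m)}(\cdot;\xi)$ is $L$-smooth, is $\mu$-strongly convex in $y$, and has $L$-Lipschitz second derivatives $\nabla_{xy}$ and $\nabla_{yy}$.

**Assumption 3.2.** The variance of $\nabla g^{(m)}(\cdot;\xi)$ is at most $L^2$, and $\|\nabla g^{(m)}-\nabla g^{(j)}\|\le L$ for all $m,j$.

**Assumption 3.3.** We have $h(x_0)-\inf h\le L$, and $y_0$ is within distance $L$ of each lower level solution at $x_0$.

These conditions imply Assumptions 3.1–3.5 and D.1 of [1]. They also supply the sample smoothness that variance reduction uses.

### 3.2 The FedBiOAcc Algorithm

Let $z=(x,y,u)$, where $u$ tracks $u_x=[\nabla_{yy}g]^{-1}\nabla_yf$ evaluated at $(x,y_x)$. Put

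$$F^{(m)}(z)=\big(\nabla_xf^{(m)}-\nabla_{xy}g^{(m)}u,\ \ \nabla_yg^{(m)},\ \ \nabla_{yy}g^{(m)}u-\nabla_yf^{(m)}\big).$$

FedBiOAcc [1, Algorithm 1 and Eq. (7)] performs the following for $0\le t<T$:

$$\begin{aligned}
z^{(m)}_{t+1}&=\mathrm{Avg}_{t+1}\Big[\mathcal P\big(z_t^{(m)}-\alpha_t\Lambda d_t^{(m)}\big)\Big],\\
d^{(m)}_{t+1}&=\mathrm{Avg}_{t+1}\Big[F^{(m)}(z^{(m)}_{t+1};\mathcal B)+(1-a_t)\big(d_t^{(m)}-F^{(m)}(z_t^{(m)};\mathcal B)\big)\Big].
\end{aligned}\tag{3}$$

- $\mathrm{Avg}_t$ averages over clients when $I$ divides $t$ and does nothing otherwise.
- $\Lambda$ multiplies the three blocks by positive constants $\eta,\gamma,\tau$.
- $\mathcal P$ projects $u$ onto the ball of radius $L/\mu$, which contains $u_0$.
- Each block may have its own momentum weight. We write $a_t$ for that of $x$ and $a'_t$ for that of $y$.
- Each client draws a fresh batch $\mathcal B$ of size $b_t$. Here $b_t=b'$ when the models are averaged and $b_t=b$ otherwise. The original algorithm has $b'=b$.

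The initial momenta use batches of size $b_0$. Our lower bounds hold whether or not these are averaged. Our upper bounds average them once, as STEM does.

**Definition 3.4.** A deterministic tuning is *admissible* if:

- all step sizes are positive and at most $1/L$;
- $\alpha_t$ is non-increasing and $(t+1)^{1/3}\alpha_t$ is non-decreasing;
- each momentum weight lies in $[0,1]$ and is non-increasing, and its product with $t+1$ is non-decreasing.

The tuning may depend on $M,I,R$ and the batch sizes. No condition of the form $I\alpha_t=O(1)$ is imposed, and the weights need not be tied to the step sizes. Constant schedules and the schedules of [1, 3] are admissible.

### 3.3 Convergence Analysis

Define

$$\mathcal E_G=\frac1R+\frac1{(bMIR)^{2/3}}+\frac1{(b'M)^{2/7}R^{6/7}}.$$

**Theorem 3.5.** Let $M\ge2$ and $I\ge3$.

**(a)** There are universal constants $L_0,c>0$ such that the following holds with $L=L_0$. For all $R,b,b',b_0\ge1$ and every admissible tuning, there is an $(L_0,\frac12)$-regular problem (1) on which FedBiOAcc satisfies, with probability at least $0.99$,

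$$\min_{0\le t\le T}\|\nabla h(\bar x_t)\|^2\ge c\,\mathcal E_G.$$

**(b)** Let $b'\ge b$ and $b_0\ge\mathcal E_G^{-1/2}/M$. For all $L,\mu$ there is a constant admissible tuning such that, on every $(L,\mu)$-regular problem,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla h(\bar x_t)\|^2\le C(L,\mu)\,\mathcal E_G.$$

Here is the informal reason for the third term. Let $s$ and $A$ be the total step size and total momentum weight in a round, and let $G$ be the gradient norm.

During a round, the clients' momenta separate by $A$ because their gradients differ, and by $sG$ because their Hessians differ. Their models therefore separate by $s(A+sG)$. Averaging undoes this in one step, and the resulting change of gradient is estimated from only $b'M$ samples. The estimation error persists for $1/A$ rounds, so its accumulated square is about

$$\frac{s^2(A^2+s^2G^2)}{b'MA}\ \ge\ \frac{2s^3G}{b'M}.$$

Keeping this below $G^2$ requires $s\lesssim(b'MG)^{1/3}$, while reaching gradient norm $G$ takes $1/(sG^2)$ rounds.

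**Corollary 3.6.** With $b'=b$, the round complexity of FedBiOAcc, minimized over $I$ and the tuning, is $\Theta(\epsilon^{-1}+(bM)^{-1/3}\epsilon^{-7/6})$. The number $N=bIR$ of samples per client must satisfy $MNR^2\gtrsim I\epsilon^{-7/2}$. Hence $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1.5})$ total samples are compatible only when $I=O(1)$. With $b'=Ib$, the rate is $\Theta(R^{-1}+(bMIR)^{-2/3})$.

*Proof.* The claims for $b'=b$ rearrange $\mathcal E_G\lesssim\epsilon$. For $b'=Ib$, the third term of $\mathcal E_G$ is the geometric mean of the first two with weights $4/7$ and $3/7$. ∎

For $b=1$, $M=2$ and $R=I^2$, Theorem 3.6 of [1] gives $O(1/R)$ up to logarithms, whereas the best possible rate is $\Theta(R^{-6/7})$. The gap is in the proof of [1, Theorem C.14]. It bounds $\|x_t^{(m)}-x_{t-1}^{(m)}\|$ by one local step even when the models have just been averaged. The headline complexities of [1] remain attainable with large batches, or with $b'=Ib$.

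**Proposition 3.7.** The bound of Theorem 3.5(a) also holds for STEM, on a problem satisfying Assumptions 1 and 2 of [3] with universal constants.

The trade-off curve of [3, Theorem 3.1] has $bMI\asymp\sqrt R$ and claims error $\tilde O(1/R)$. Proposition 3.7 gives $\Omega(I^{2/7}/R)$ on that curve. So the claim fails whenever $I$ grows polynomially.

**Remark 3.8.** Equation (7) and Algorithm 4 of [1] evaluate the new gradient after averaging, as (3) does. The order of lines in their Algorithm 1 could instead be read as evaluating it before averaging. That reading does not rescue the theorem. With $b,M$ fixed and $R=I^2$, the published tuning then has error $\Omega(R^{-1/2})$ on a noiseless problem (Appendix A.6).

## 4 Federated Bilevel Optimization with Local Lower Level Problems

FedBiOAcc-Local [1, Algorithm 4] is (3) with $z=(x,y)$ and $F^{(m)}=(\Phi^{(m)},\nabla_yg^{(m)})$. Only $x$ and its momentum are averaged. The hyper-gradient estimator is

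$$\Phi^{(m)}(x,y;\xi)=\nabla_xf^{(m)}-\nabla_{xy}g^{(m)}\Big(\tau\sum_{k=0}^{Q}\prod_{j=1}^{k}\big(\mathrm{Id}-\tau\nabla_{yy}g^{(m)}(\cdot;\xi_j)\big)\Big)\nabla_yf^{(m)},\tag{4}$$

where the factors use independent samples and $\tau\le1/L$. Define

$$\mathcal E_L=\frac1R+\frac1{(bIR)^{2/3}}+\frac1{(b'M)^{2/7}R^{6/7}}+\frac1{(bb'I)^{1/5}R^{4/5}}.$$

**Theorem 4.1.** Both parts of Theorem 3.5 hold for FedBiOAcc-Local on problem (2), with $\mathcal E_L$ in place of $\mathcal E_G$. Part (a) holds for every $Q$. In part (b) we take $b_0\ge\mathcal E_L^{-1/2}$ and $Q=O(\log(2+1/\mathcal E_L))$.

The second and fourth terms do not contain $M$. Each client keeps its own lower level error, and a nonlinear upper objective converts the size of that error into a bias shared by all clients.

**Corollary 4.2.** With $b'=b$, FedBiOAcc-Local needs $N\gtrsim\epsilon^{-1.5}$ and $bNR^3\gtrsim\epsilon^{-5}$, for every $M\ge2$. In particular, when $b=O(1)$:

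- $O(\epsilon^{-1.5})$ samples per client require $\Theta(\epsilon^{-7/6})$ rounds;
- $O(\epsilon^{-1})$ rounds require $\Omega(\epsilon^{-2})$ samples per client.

With $b'=Ib$, the rate is $\Theta(R^{-1}+(bIR)^{-2/3})$.

*Proof.* Rearrange $\mathcal E_L\lesssim\epsilon$. For $b'=Ib$, each of the last two terms is at most a weighted geometric mean of the first two. ∎

The instance of Theorem 3.5(a) has a trivial lower level, so it applies to FedBiOAcc-Local with any lower level batch size. The round bound $(bM)^{-1/3}\epsilon^{-7/6}$ derived in the proof of [1, Theorem D.12] therefore cannot be improved.

## 5 Conclusion

We found the exact rates of FedBiOAcc and FedBiOAcc-Local. Small batches force the exponent $7/6$ in both. Adding clients removes it for a global lower level problem. For local ones it persists at the best sample complexity. A larger synchronization batch removes it in both cases.

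These are bounds on the algorithms under admissible tunings, not on all federated methods. The hard instances depend on the tuning and have dimension polynomial in the number of samples. We have not tracked the condition number.

## A Proof for Global Lower Level Problem

### A.1 Preliminaries

In Appendices A and B, hidden constants are universal and all variables start at zero. The constructions use only that step sizes are at most $1/8$. At the end, $L_0\ge8$ is chosen to exceed their regularity constants.

In this appendix $g^{(m)}=y^2/2$ and $f^{(m)}$ does not depend on $y$. For both algorithms, $x$ then follows (3) with $F^{(m)}=\nabla f^{(m)}$ and step size $\eta_t=\eta\alpha_t$.

Put $s=I\eta_{T-1}$ and $A=Ia_{T-1}$. Admissibility gives

$$\begin{gathered}
\eta_t\ge s/I,\qquad a_t\ge A/I,\qquad \eta_t\le 2s/I\ \ (t\ge T/8),\qquad a_t\le 2A/I\ \ (t\ge T/2),\\
\sum_{t<T}\eta_t\le\tfrac32sR,\qquad S:=\sum_{t<I}\eta_t\le\tfrac32R^{1/3}s.
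\end{gathered}\tag{5}$$

An instance *forces* $E$ if it is regular with universal constants and $\|\nabla h(\bar x_t)\|^2\gtrsim E$ for all $t\in[0.9T,T]$. For noisy instances, this will hold with probability as close to one as desired. A sum of boundedly many instances on disjoint coordinates forces the sum of their levels. Except in Lemmas A.1 and A.6, we assume $R\ge R_0$ for a large universal $R_0$.

**Cut-off functions.** Fix a smooth non-decreasing function $\varphi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. On any Euclidean space, set

$$\psi(w)=\frac{w}{\|w\|}\int_0^{\|w\|}\big(1-\varphi(t-1)\big)\,dt.$$

This map is the identity on the unit ball, is $1$-Lipschitz, and commutes with rotations. It multiplies $w$ by a factor in $(0,1]$, and $\min(1,\|w\|)\le\|\psi(w)\|\le2$. Its derivatives have dimension-free bounds. It is the gradient of a function $H\ge0$ with $H(0)=0$.

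**Exact momenta.** Suppose a block of the gradient is noiseless and equal on all clients throughout a run. By induction on (3), the corresponding block of the momentum equals it at all times.

**Symmetric instances.** Let $\sigma_m=e^{2\pi im/M}$. Several instances have a variable $w\in\mathbb C$ and satisfy $f^{(m)}(\cdot,w)=f(\cdot,\sigma_m^{-1}w)$.

Since $\sum_m\sigma_m=0$, induction shows that client $m$ holds $\sigma_mw_t$ with momentum $\sigma_mq_t$. The other variables are common to all clients, and averaging resets $w$ and $q$ to zero. In a round starting at $t_0$, write

$$\Pi_k=\prod_{j<k}(1-a_{t_0+j}),\qquad \hat w_k=-\sum_{j<k}\eta_{t_0+j}q_{t_0+j}\qquad(0\le k\le I).$$

Then

$$q_{t_0+k}=\partial_wf(x_{t_0+k})-\Pi_k\,\partial_wf(x_{t_0}),\qquad w_{t_0+k}=\hat w_k\qquad(0\le k<I).\tag{6}$$

If the initial momenta are not averaged, take $\Pi_k=0$ in the first round.

### A.2 Three Noiseless Instances

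**Lemma A.1.** For every $R$, there is an instance with $\|\nabla h(\bar x_t)\|^2\gtrsim1/R$ for all $t\le T$.

*Proof.* Carmon et al. [11] construct functions $F_1(x_1)$ and $F_i(x_{i-1},x_i)$, $2\le i\le n$, with these properties:

- their values and first two derivatives are universally bounded;
- $F_i=0$ when $|x_{i-1}|\le\frac12$;
- $\|\nabla\sum_iF_i\|\ge1$ when $x_n=0$.

Give the odd-indexed functions to $\lceil M/2\rceil$ clients and the even-indexed ones to the rest. Use weights, at most $3$, that make the average $\sum_iF_i$.

A client that lacks $F_{k+1}$ cannot leave the span of the first $k$ coordinates. So the support grows by at most one between averaging operations, of which there are at most $2R+2$. Take $n=2R+4$ and rescale each objective to $f^{(m)}(\sqrt n\,x)/n$. The result is regular, and $\|\nabla h(\bar x_t)\|^2\ge1/n$ throughout. ∎

For $0<G\le1$, let $\ell_G'(v)=-G\big(1-\varphi(v-3/G)\big)$. Thus $\ell_G$ has slope $-G$ up to $3/G$, and its initial gap is at most $4$.

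**Lemma A.2.** There is an instance that forces $\min\{R^{-2/3},1/(sR)\}$.

*Proof.* Let $G^2$ be this minimum and give every client $\ell_G$. By (5), $v_T\le\frac32sRG\le3/G$. ∎

**Lemma A.3.** If $s\ge R^{-1/3}$ and $A>\frac14$, there is an instance that forces $R^{-2/3}$.

*Proof.* We first allow any $A>0$, for later use. Set

$$A_1=\min(A,1),\qquad \beta=\frac1{2\max(1,S)},\qquad \lambda_1=\frac{\beta\sqrt{A_1}}4,$$

so that $\lambda_1S\le\sqrt{A_1}/8$. For $p\in\mathbb R$ and $w\in\mathbb C$, let

$$f^{(m)}(p,w)=\beta^{-1}H(\beta p)+\lambda_1^{-1}\big(1+\psi(\lambda_1p)\big)\langle\psi(\lambda_1w),\sigma_m\rangle.$$

The gradient and Hessian are universally bounded, and $h=\beta^{-1}H(\beta p)$. While all arguments of $\psi$ lie in the unit ball, $w_t$ is real. With $B_t=-\lambda_1w_t$, we have

$$p_{t+1}=(1-\beta\eta_t)p_t+\eta_tB_t,\qquad q_{t_0+k}=1-\Pi_k+\lambda_1(p_{t_0+k}-\Pi_kp_{t_0}).$$

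We prove by induction that $B_t$ and $\beta p_t$ lie in $[0,4\lambda_1S]$, which keeps those arguments in the unit ball. The bound on $\beta p_{t+1}$ follows from its recursion. It gives $\lambda_1p_t\le A_1/8$.

After the first round $\eta_t\le S/I$, so

$$\lambda_1(p_{t_0+k}-p_{t_0})\ge-4\lambda_1^2S^2k/I\ge-A_1k/(16I).$$

In the first round the left side is non-negative. Since $1-\Pi_k\ge A_1k/(2I)$, we obtain

$$\frac{A_1k}{4I}\le q_{t_0+k}\le1-\Pi_k+\frac{A_1}8.\tag{7}$$

Hence $0\le-\lambda_1\hat w_k\le2\lambda_1S$ for $k\le I$, which closes the induction.

By (7), the average of $B_t$ over a round is at least $\lambda_1sA_1\binom I3/(4I^3)$. For $A>\frac14$ this is $\gtrsim\lambda_1s$.

By (5), $\frac13R^{-1/3}\le\beta s\le\frac12$. For $t\ge0.9T$, expand

$$\beta p_t=\sum_{k<t}\beta\eta_kB_k\prod_{k<l<t}(1-\beta\eta_l)$$

and keep the last $\lceil1/(\beta s)\rceil$ complete rounds. They start after $0.6T$, and on them the product is at least $e^{-8}$. Therefore

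$$\|\nabla h(\bar x_t)\|^2=(\beta p_t)^2\gtrsim(\lambda_1s)^2\asymp A_1(\beta s)^2.\tag{8}$$

This is $\gtrsim R^{-2/3}$. ∎

Both $\mathcal E_G$ and $\mathcal E_L$ are at most $4R^{-2/3}$. By Lemmas A.2 and A.3, we may assume from now on that

$$s\ge R^{-1/3},\qquad A\le\tfrac14.$$

Put

$$G=(sR)^{-1/2},\qquad \rho=\tfrac18\min(s,1),\qquad \lambda=\rho/s,\qquad \Gamma=\frac1{bI}+\frac{\rho^2}{b'}.$$

Lemmas A.1 and A.2 together force $1/(\rho R)$.

### A.3 Upper Variable Drift

The next instance turns the clients' gradients around a circle as $v$ advances. The two sources of drift are then nearly perpendicular, so no tuning can make them cancel.

Let $t_*=I\lceil R/2\rceil$, $v_*=G\sum_{t<t_*}\eta_t$ and $\Theta(v)=\lambda\int_{-\infty}^v\varphi(t-v_*)\,dt$. Define

$$f_{\rm d}^{(m)}(v,w)=\ell_G(v)+\lambda^{-1}\big\langle\psi(\lambda w),\,\sigma_me^{i\Theta(v)}\big\rangle.$$

The client average is $\ell_G$. The gradient and Hessian are universally bounded, because $\Theta'$ and $\Theta''$ are $O(\lambda)$ and $\lambda\le1$.

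**Lemma A.4.** On this instance, $\frac12\eta_tG\le v_{t+1}-v_t\le2\eta_tG$ for all $t<T$. In each round with $t_0\ge0.6T$, both $|\hat w_{I-1}|$ and $|\hat w_I|$ are $\gtrsim s(A+\rho G)$.

*Proof.* We have $|\partial_wf|\le1$, so $|q_t|\le2$ by (6). In rounds starting after $T/8$, this gives $\lambda|\hat w_k|\le4\rho\le\frac12$. So $\psi$ acts as the identity in these rounds.

We prove the first claim by induction. By (5), it keeps $v_t\le3/G$. Up to time $t_*$ we have $\Theta'(v_t)=0$, so $v$ moves by exactly $\eta_tG$.

In a later round, put $\theta_k=\Theta(v_{t_0+k})-\Theta(v_{t_0})$. By (6),

$$\hat w_k=-e^{i\Theta(v_{t_0})}\sum_{j<k}\eta_{t_0+j}\big(e^{i\theta_j}-\Pi_j\big)\qquad(k\le I).\tag{9}$$

At the point $(v_{t_0+k},\hat w_k)$ it follows that

$$-\partial_vf=G+\Theta'(v_{t_0+k})\sum_{j<k}\eta_{t_0+j}\big(\sin(\theta_j-\theta_k)+\Pi_j\sin\theta_k\big).$$

The induction hypothesis gives $0\le\theta_j\le\theta_k\le4\rho G\le\frac12$. The second term therefore has size at most $\lambda\cdot2s\cdot8\rho G\le G/4$. The momentum of $v$ is exact, so the first claim follows.

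For $t_0\ge0.6T$, we have $v_{t_0}-v_*\ge\frac12Gs(0.1R-1)\ge1$. Thus $\Theta'=\lambda$ in this round and $\theta_j\ge j\rho G/(2I)$. The real and imaginary parts of $e^{i\theta_j}-\Pi_j$ sum to

$$\cos\theta_j+\sin\theta_j-\Pi_j\ \ge\ 1-\Pi_j+\frac{\theta_j}2\ \ge\ \frac{j(A+\rho G)}{4I}.$$

Insert this in (9) and use $\sum_{j\le I-2}j\ge I^2/9$. ∎

### A.4 Momentum Error

We attach noise so that each sample acts on its own block of coordinates. The noise then has no effect on $(v,w)$, and errors from different samples are orthogonal.

Let $\Psi(v,w)=\big(\psi(w),e^{i\sqrt\lambda\,v}\big)\in\mathbb C^2$. For $\zeta=(\zeta_1,\dots,\zeta_n)\in(\mathbb C^2)^n$, define

$$\mathcal N(v,w,\zeta;\xi)=\pm\big\langle\psi(\zeta_j),\Psi(v,w)\big\rangle,$$

where $\xi$ consists of a uniform index $j$ and an independent uniform sign. This function has mean zero, and its first three derivatives are universally bounded.

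We work on the event that all sampled indices are distinct. If the run draws $N_0$ samples, this event fails with probability at most $N_0^2/n$.

On this event, $\zeta_j$ is still zero on all clients when $j$ is drawn. At both points where the sample is evaluated, $\nabla\mathcal N$ is therefore $\pm\Psi$ in block $j$ and zero elsewhere. So $(v,w)$ follows Lemma A.4 exactly.

Suppose $\zeta$ is updated with step sizes $\tilde\eta_t$ and weights $\tilde a_t$. These may be the upper or the lower level schedule. Put $\tilde s=I\tilde\eta_{T-1}$ and $\tilde A=I\tilde a_{T-1}$, so that the analogue of (5) holds.

A sample drawn at step $t$ adds a vector of norm $\|D_t\|/b_t$ to its block of the client's momentum, where

$$D_t=\Psi(v_{t+1},w_{t+1})-(1-\tilde a_t)\Psi(v_t,w_t).$$

On the objective $\|\zeta\|^2/2$, a unit impulse at step $t$ displaces its block at time $t'$ by

$$k(t',t)=\sum_{i=t+1}^{t'-1}\tilde\eta_i\prod_{l=t+1}^{i-1}(1-\tilde a_l)\prod_{l=i+1}^{t'-1}(1-\tilde\eta_l).$$

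Define the deterministic quantities

$$Z_{t'}=\sum_{t\le t'-2}\frac{k(t',t)^2\|D_t\|^2}{b_t},\qquad Z=\min_{0.8T\le t'\le T}Z_{t'}.$$

**Lemma A.5.** Suppose $\tilde s\ge R^{-1/3}$.

**(a)** If $\tilde A\le\frac14$ and $K=\lfloor\min(1/\tilde A,R/20)\rfloor$, then

$$Z\gtrsim K\min(1,\tilde sK)^2\left(\frac{\tilde A^2+\rho/R}{bI}+\frac{\rho^2(A^2+\rho/R)}{b'}\right).$$

**(b)** If $\tilde A\ge\min(\tilde s,\frac14)$, then $Z\gtrsim\min(\tilde s,1)/(bI)$.

*Proof.* Let $\phi_t=\sqrt\lambda\,(v_{t+1}-v_t)$. For $t\ge T/2$, Lemma A.4 gives $\phi_t\asymp\sqrt{\rho/R}/I$. The second component of $D_t$ yields

$$\|D_t\|^2\ge\tilde a_t^2+4(1-\tilde a_t)\sin^2(\phi_t/2).\tag{10}$$

Call $t'-t-1$ the age of step $t$. It is the number of terms in $k(t',t)$.

(a) By (10), $\|D_t\|^2\gtrsim(\tilde A^2+\rho/R)/I^2$ for $t\ge T/2$. At a synchronization step after $0.7T$ we have $w_{t+1}=0$. So Lemma A.4 and $s\ge\rho$ give, at such a step,

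$$\|D_t\|^2\gtrsim\min\{1,s^2(A+\rho G)^2\}\ge\rho^2(A^2+\rho/R).$$

Consider the steps with age in $[KI,2KI)$. They occur after $0.7T$, and exactly $K$ of them are synchronization steps. For each of them,

$$k(t',t)\ge\prod_{l=t+1}^{t'-1}(1-\tilde a_l)\Big(1-\prod_{l=t+1}^{t'-1}(1-\tilde\eta_l)\Big)\ge e^{-8}\big(1-e^{-\tilde sK}\big).$$

Summing over these steps proves (a).

(b) Let $m_1\le m_2$ be the numbers $\tilde s/I$ and $\tilde A/I$ in increasing order. Put $n_1=\lceil1/(4m_1)\rceil$, so that $2\le n_1\le T/10$. Consider the steps with age in $[n_1/2,n_1]$.

In $k(t',t)$, the product with the smaller rate is at least $\frac12$ in every term. The other product is at least $\frac12$ in at least $1/(8m_2)$ terms. Hence $k(t',t)\ge\tilde s/(32Im_2)$.

By (10), $\|D_t\|\ge\tilde A/I$, so $k(t',t)\|D_t\|\ge m_1/32$. At least $n_1/4$ of these steps are not synchronization steps. Thus $Z\gtrsim n_1m_1^2/b\gtrsim m_1/b$. ∎

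### A.5 Proof of Theorem 3.5(a)

Take $x=(v,w,\zeta)$ and

$$f^{(m)}(x;\xi)=f_{\rm d}^{(m)}(v,w)+H(\zeta)+\mathcal N(v,w,\zeta;\xi).\tag{11}$$

Then $h=\ell_G(v)+H(\zeta)$ and $(\tilde s,\tilde A)=(s,A)$.

Fix a sample drawn at step $t$, with index $j$. Measure block $j$ along the direction of this sample's impulse. Let $e_i^{(m)}$ be that component of the momentum minus $\nabla H$, and let $o_i^{(m)}$ be that component of $-\zeta$.

After the impulse, $e$ is only multiplied by $1-a_i$ and averaged, because the models agree whenever the momenta are averaged. So every $e_i^{(m)}$ is non-negative. Since $\nabla H(\zeta)$ is $\zeta$ times a factor in $(0,1]$, every $o_i^{(m)}$ is non-negative too, and

$$\bar e_i=\frac{\|D_t\|}{b_tM}\prod_{l=t+1}^{i-1}(1-a_l),\qquad \bar o_{i+1}\ge(1-\eta_i)\bar o_i+\eta_i\bar e_i\qquad(i>t).\tag{12}$$

Hence $\bar o_{t'}\ge k(t',t)\|D_t\|/(b_tM)$. Step $t$ activates $b_tM$ different blocks, so $\|\bar\zeta_{t'}\|^2\ge Z_{t'}/M$. The instance therefore forces $\min(1,Z/M)$.

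Lemma A.5(a) gives $Z\gtrsim K\min(1,\rho K)^2(A^2+\rho/R)\,\Gamma$. Since $\rho\gtrsim R^{-1/3}$, we have $\rho^2\gtrsim\sqrt{\rho/R}$. The factor multiplying $\Gamma$ is $\gtrsim\sqrt{\rho/R}$ in each possible case:

- If $K\asymp R$, it is $\gtrsim\rho$.
- If $K\asymp1/A$ and $\rho K\ge1$, it is $\gtrsim A+\rho/(AR)$.
- If $K\asymp1/A$ and $\rho K<1$, it is $\gtrsim K^3\rho^2A^2\gtrsim\rho^2$.

Adding the instances of Lemmas A.1 and A.2, we force

$$\frac1{\rho R}+\frac{\rho^{1/2}}{R^{1/2}\,bMI}+\frac{\rho^{5/2}}{R^{1/2}\,b'M}.$$

The first term is at least $1/R$. Its geometric mean with the second, with weights $(\frac13,\frac23)$, is $(bMIR)^{-2/3}$. Its geometric mean with the third, with weights $(\frac57,\frac27)$, is $(b'M)^{-2/7}R^{-6/7}$. So we force $\mathcal E_G$.

The next lemma extends the bound to all iterates and completes the proof. Its Hessian condition is trivial here and is needed in Appendix B.

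**Lemma A.6.** Let $\mathcal E$ be $\mathcal E_G$ or $\mathcal E_L$. Suppose that for every $R\ge R_0$, admissible tuning and $r\in(0,1]$, some instance forces $r^2\mathcal E$ and has $O(r)$-Lipschitz sampled Hessians of $g$. Then the conclusion of Theorem 3.5(a) holds with $\mathcal E$.

*Proof.* Set $R^{(0)}=R$ and $R^{(k+1)}=\lceil0.9R^{(k)}\rceil$, stopping when the value drops below $R_0$. The tuning remains admissible on each shorter horizon.

For each $R^{(k)}\ge R_0$, take the given instance with $r_k=(R^{(k)}/R)^{1/6}$, and replace $(f,g)$ by $r_k^2(f,g)(\cdot/r_k)$. This multiplies iterates and gradients by $r_k$ and the gap by $r_k^2$. It preserves smoothness and strong convexity, and the Hessians become $O(1)$-Lipschitz.

Every exponent of $1/R$ in $\mathcal E$ is at least $2/3$. So for $R^{(k+1)}I\le t\le R^{(k)}I$, the squared gradient is $\gtrsim r_k^4\,\mathcal E(R^{(k)})\ge\mathcal E(R)$.

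Since $\sum_kr_k^2=O(1)$, the sum of these instances on disjoint coordinates is regular. Add the instance of Lemma A.1 for horizon $\min(R,R_0)$ to cover the remaining times. Finally, choose the dimensions so that the total failure probability is at most $0.01$. ∎

### A.6 Proofs of Proposition 3.7 and Remark 3.8

**STEM.** This method is (3) with the models averaged one step after the momenta. Lemmas A.1 and A.2 are unchanged.

In (6), the identity $w_{t_0+k}=\hat w_k$ now holds for $1\le k\le I$. The proofs of Lemmas A.3 and A.4 cover all $k\le I$. So Lemmas A.3–A.5 hold, with $\hat w_I$ as the value before averaging.

In (11), replace $H(\zeta)$ by $\|\zeta\|^2/2$. This term is common to all clients and samples, and [3] does not assume bounded gradients. Averaging preserves means, so (12) now holds with equality by linearity. The rest of the proof is the same. ∎

**Evaluation before averaging.** Use the instance of Lemma A.3, with $s\ge R^{-1/3}$ and $1/R\le A\le\frac14$. The momentum of $p$ is no longer corrected when $w$ is reset. The recursion for $p$ therefore holds with $B_0=0$ and

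$$B_{t_0+k}=\Pi_kB_{t_0}-\lambda_1\hat w_k\qquad(0\le k\le I).$$

By (7), $0\le-\lambda_1\hat w_k\le2\lambda_1S(1-\Pi_I)$. Thus $B\le2\lambda_1S$ at the start of each round and $B\le4\lambda_1S$ always. So the induction in Lemma A.3 still closes.

For $t_0\ge T/2$, we have $B_{t_0+I}\ge(1-2A)B_{t_0}+c\lambda_1sA$ and $B_{t_0+k}\ge B_{t_0}/2$. Since $AR\ge1$, this gives $B_t\gtrsim\lambda_1s$ in all rounds starting after $0.6T$. Hence (8) holds.

With $b,M$ fixed and $R=I^2$, the tuning of [1, Theorem C.14] has $s\asymp S\asymp1$ and $A\asymp1/I$. Then (8) is $\gtrsim R^{-1/2}$. ∎

## B Proof for Local Lower Level Problem

We keep the notation of Appendix A, including $s\ge R^{-1/3}$ and $A\le\frac14$. Let $\gamma_t=\gamma\alpha_t$, $s'=I\gamma_{T-1}$ and $A'=Ia'_{T-1}$.

### B.1 Hyper-Gradient Bias

The following function converts a lower level error $e$ into a displacement of a scalar upper variable $p$. For $0<\delta\le1$, let

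$$\chi_\delta(p,e)=\delta^2\big[H(p/\delta)-\psi(p/\delta)\,\varphi(\|e\|/\delta)\big].$$

Its gradient and Hessian are universally bounded. In both uses below, $e=0$ at the lower level solution, so $\chi_\delta$ contributes $\delta^2H(p/\delta)$ to $h$.

**Lemma B.1.** Suppose $p$ enters the problem only through $\chi_\delta$, and $\|e_t^{(m)}\|$ does not depend on $m$. Then $0\le p_t\le\delta$. If also $\|e_t^{(m)}\|\ge\delta$ for $t\ge0.8T$, the instance forces $\delta^2$.

*Proof.* The momentum of $p$ is exact, so

$$p_{t+1}=(1-\eta_t)p_t+\eta_t\,\delta\,\varphi(\|e_t\|/\delta).$$

This preserves $[0,\delta]$. Since $sR\ge R^{2/3}$, the second hypothesis gives $p_t\ge\delta/2$ for $t\ge0.9T$. On this range $\partial_ph=p$. ∎

### B.2 Lower Problem Solution Error

A small lower level step size could suppress noise. The next lemma shows that it loses track of a moving target.

**Lemma B.2.** There is an instance that forces $1/(\bar sR)$, where $\bar s=\max(s',R^{-1/3})$.

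*Proof.* If $\bar s>s$, use Lemma A.2. Otherwise, put $\delta=\frac12(\bar sR)^{-1/2}$ and give every client the noiseless functions

$$g=\tfrac12(y-v)^2,\qquad f=\ell_G(v)+\chi_\delta(p,v-y).$$

The Neumann sum in (4) equals $\vartheta=1-(1-\tau)^{Q+1}\in[0,1]$. Let $e_t=v_t-y_t$. While $v_t\le3/G$,

$$v_{t+1}-v_t=\eta_t\big(G+(1-\vartheta)\,p_t\,\varphi'(e_t/\delta)\big),\qquad e_{t+1}=(1-\gamma_t)e_t+v_{t+1}-v_t.$$

The term added to $G$ is non-negative, is $O(\delta)$, and vanishes when $e_t\ge\delta$. Also $\gamma_t\delta\le\eta_t\bar s\delta/s\le\eta_tG/2$.

Thus $e$ gains at least half the displacement of $v$ until it reaches $\delta$, and it never falls below $\delta$ afterwards. It reaches $\delta$ by time $0.8T$, since $GsR=1/G$ is large.

At that moment $v=O(\delta+G)\le1$. So $v_T\le1+3/(2G)\le3/G$, and the recursions hold throughout. Apply Lemma B.1. ∎

**Lemma B.3.** Let $Z$ be computed with the lower level schedule. For each $r\in(0,1]$, there is an instance that forces $r^2\min(1,Z)$ and has $O(r)$-Lipschitz sampled Hessians of $g$.

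*Proof.* Take $x=(v,w,p)$, $y\in(\mathbb C^2)^n$ and

$$f^{(m)}=f_{\rm d}^{(m)}(v,w)+\chi_\delta(p,y),\qquad g^{(m)}(x,y;\xi)=\tfrac12\|y\|^2+c_1r\,\mathcal N(v,w,y;\xi).$$

The universal constant $c_1$ is small enough that every sample is $\frac12$-strongly convex in $y$. Every lower level solution is $y_x^{(m)}=0$.

Work on the event that all sampled indices, including those in (4), are distinct. A sample with index $j$ is then evaluated only where $y_j=0$. At such points the sampled $\nabla_{yy}g$ is the identity. The sampled $\nabla_{xy}g$ acts only on block $j$, where $\nabla_yf$ vanishes because it is parallel to $y$.

Hence (4) equals $\nabla_xf^{(m)}$, and $(v,w)$ follows Lemma A.4.

The lower variable and its momentum are never averaged. So $\|y_t^{(m)}\|^2$ equals $c_1^2r^2Z_t$ plus a non-negative contribution from the initial batch. Both are the same for every client. Apply Lemma B.1 with $\delta=\min(1,c_1r\sqrt Z)$. ∎

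### B.3 Proof of Theorem 4.1(a)

If $s'<R^{-1/3}$, Lemma B.2 forces $R^{-2/3}\gtrsim\mathcal E_L$. Otherwise, put $\rho'=\min(s',1)$. Adding the instances constructed so far forces $r^2$ times

$$\mathcal E_G+\frac1{\rho R}+\frac1{\rho'R}+\min(1,Z).\tag{13}$$

It remains to show that (13) dominates the second and fourth terms of $\mathcal E_L$.

*Case 1: $A'\ge\min(s',\frac14)$.* Lemma A.5(b) gives $Z\gtrsim\rho'/(bI)$. So (13) is $\gtrsim R^{-1}+(bIR)^{-1/2}$. This dominates $(bIR)^{-2/3}$. It also dominates

$$(bb'I)^{-1/5}R^{-4/5}\le\big(R^{-1}\big)^{3/5}\big((bIR)^{-1/2}\big)^{2/5}.$$

*Case 2: $A'<\min(s',\frac14)$.* Now $s'K\gtrsim1$, and Lemma A.5(a) gives

$$Z\gtrsim K\Big(\frac{A'^2}{bI}+\frac{\rho\,\Gamma}R\Big)\gtrsim\sqrt{\frac{\rho\,\Gamma}{RbI}}\asymp\frac{\rho^{1/2}}{R^{1/2}\,bI}+\frac{\rho^{3/2}}{(Rbb'I)^{1/2}}.$$

When $K\asymp1/A'$, the second step is the arithmetic–geometric mean inequality. When $K\asymp R$, it follows from $\rho\Gamma\gtrsim1/(RbI)$.

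Take geometric means of $1/(\rho R)$ with the last two terms, using weights $(\frac13,\frac23)$ and $(\frac35,\frac25)$ respectively. They are $(bIR)^{-2/3}$ and $(bb'I)^{-1/5}R^{-4/5}$.

In both cases we force $r^2\mathcal E_L$. Lemma A.6 completes the proof. ∎

## C Proof of the Upper Bounds

We prove Theorems 3.5(b) and 4.1(b) together. Notation is local to this appendix, and constants depend only on $L$ and $\mu$.

Call a block *shared* if it is averaged and *private* otherwise. The only private block is $y$ in FedBiOAcc-Local. Let $\mathcal E$ be the relevant rate. For a small constant $s_0$, chosen last, put

$$s=\frac{s_0}{R\,\mathcal E},\qquad G=(sR)^{-1/2},\qquad A=sG,\qquad A'=\min\{\tfrac14,\,bIG^2\},\qquad \Gamma=\frac1{bI}+\frac{s^2}{b'}.$$

Then $s\le s_0$ and $G^2=\mathcal E/s_0$. We may assume $G\le1$, since $\nabla h$ is bounded.

Use $\alpha_t=s/I$, weight $a=A/I$ on shared blocks, and weight $a'=A'/I$ on the private block. In (4), take $\tau=1/L$ and choose $Q$ so that the bias, which is at most $(L^2/\mu)(1-\mu/L)^{Q+1}$, is at most $G$.

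We use the standard fact that $\nabla h$, $y_x$, $y_x^{(m)}$ and $u_x$ are Lipschitz under Assumption 3.1 [18, 19].

Each sampled map $F^{(m)}(\cdot;\xi)$ is Lipschitz with bounded variance. For (1), this uses $\|u\|\le L/\mu$. For (2), it uses that the Neumann sum has norm at most $1/\mu$ and is $L/\mu^2$-Lipschitz. Below, $F^{(m)}(z)$ denotes the mean of the sampled map.

### C.1 Descent Lemma

Fix a round and index its steps by $k=0,\dots,I-1$. At its start, let

$$N=\|\nabla h(x)\|,\qquad Y^2=\frac1M\sum_m\|y^{(m)}-y_x^{(m)}\|^2,\qquad U=\|u-u_x\|.$$

For (1) read $y_x^{(m)}=y_x$, and for (2) put $U=0$. Define

$$\mathcal R^2=N^2+Y^2+U^2,\qquad V=h(x)-\inf h+\tfrac12(Y^2+U^2).$$

Let $\hat F^{(m)}$ be $F^{(m)}(z_0^{(m)})$ with its shared blocks averaged over clients. Its $x$-block is within $C(Y+U)+G$ of $\nabla h(x)$. Its root mean square norm is at most $C\mathcal R+G$. Put

$$\delta^2=G^2+\frac1{MI}\sum_{m,k}\|d_k^{(m)}-\hat F^{(m)}\|^2.$$

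A superscript $+$ denotes the start of the next round.

**Lemma C.1.** For suitable constant entries of $\Lambda$ and small $s_0$,

$$V^+\le V-cs\mathcal R^2+Cs\delta^2.$$

*Proof.* Take $\gamma=1$ and $\eta,\tau\le1$. For (2), omit all terms involving $u$. Smoothness of $h$ gives

$$h(x^+)\le h(x)-s\eta N^2+Cs\eta N(Y+U+\delta)+Cs^2(\mathcal R^2+\delta^2).$$

The projection is non-expansive and fixes $u_x$. Also $\|u_k-u\|\le\frac sI\sum_{j<k}\|d_j\|$. So on each client, just before averaging,

$$\tfrac12\|u_I-u_x\|^2\le\tfrac12U^2-\frac{s\tau}I\sum_k\langle d_k^u,u-u_x\rangle+\frac{s^2}{2I^2}\Big(\sum_k\|d_k\|\Big)^2.$$

By convexity, averaging cannot increase the mean of the left side. The same estimates hold for $y$. Strong convexity gives

$$\langle\hat F^u,u-u_x\rangle\ge\mu U^2-CYU,\qquad \frac1M\sum_m\big\langle\hat F^{(m),y},\,y^{(m)}-y_x^{(m)}\big\rangle\ge\mu Y^2.$$

Replacing the targets at $x$ by those at $x^+$ adds at most $Cs\eta(Y+U)(\mathcal R+\delta)+Cs^2(\mathcal R^2+\delta^2)$. Altogether,

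$$\begin{aligned}
V^+-V\le{}&-s\big[\eta N^2+\mu Y^2+\tau\mu U^2-C\tau YU-C\eta(Y+U)\mathcal R\big]\\
&+Cs\delta\mathcal R+Cs^2(\mathcal R^2+\delta^2),
\end{aligned}$$

with $C$ independent of $\eta$ and $\tau$. Choose first $\tau$ and then $\eta$ small enough that the bracket is at least $3c\mathcal R^2$. Young's inequality and a small $s_0$ finish the proof. ∎

### C.2 Variable Drift and Momentum Error

Write $\|X\|_2^2=\frac1M\sum_m\mathbb E\|X^{(m)}\|^2$. Consider the error $d_t^{(m)}-F^{(m)}(z_t^{(m)})$. Let $e_t$ be the client average of its shared blocks, and let $e'_t$ be its private block.

At the start of a round, put

$$\mathsf e=\|e\|_2,\qquad \mathsf e'=\|e'\|_2,\qquad \mathsf R=\|\mathcal R\|_2,\qquad X=\mathsf R+\mathsf e+\mathsf e'+G.$$

**Lemma C.2.** For small $s_0$, we have $\max_k\|d_k\|_2\le CX$ and

$$\begin{aligned}
\mathbb E\,\delta^2&\le C\big(\mathsf e^2+\mathsf e'^2+G^2+s^2\mathsf R^2\big),\\
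(\mathsf e^+)^2&\le(1-A)\,\mathsf e^2+C\,\Gamma s^2X^2/M,\\
(\mathsf e'^{+})^2&\le(1-A')\,\mathsf e'^2+C\,\Gamma s^2X^2+CA'G^2.
\end{aligned}$$

*Proof.* Batches are independent across clients and are drawn after $z_{t+1}$ is determined. So (3) gives

$$\begin{aligned}
\|e_{t+1}\|_2^2&\le(1-a)^2\|e_t\|_2^2+\frac C{b_tM}\big(a^2+\|z_{t+1}-z_t\|_2^2\big),\\
\|e'_{t+1}\|_2^2&\le(1-a')^2\|e'_t\|_2^2+\frac C{b_t}\big(a'^2+\|z_{t+1}-z_t\|_2^2\big).
\end{aligned}\tag{14}$$

Let $D=\max_{k<I}\|d_k\|_2$, so that each local step has norm at most $sD/I$. Let $\Delta$ be the largest $\|\cdot\|_2$-norm of the shared part of $d_k-d_0$ over $k<I$. On shared blocks, for $k<I-1$,

$$d_{k+1}-d_k=F(z_{k+1};\mathcal B)-F(z_k;\mathcal B)+a\big(F(z_k;\mathcal B)-d_k\big).$$

The shared part of $F(z_0;\mathcal B)-\hat F$ has norm at most $C$, by Assumptions 3.1 and 3.2. Summing gives $\Delta\le CsD+A(C+\mathsf e+\Delta)$. Since $A=sG\le s$, we obtain

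$$\Delta\le Cs(D+G+\mathsf e).$$

Within the round, (14) gives $\|e'_k\|_2\le\mathsf e'+C(G+sD)$. Therefore

$$\max_k\|d_k-\hat F\|_2\le C(\mathsf e+\mathsf e'+G+sD).$$

For small $s_0$, this implies $D\le CX$, $\Delta\le CsX$ and the bound on $\mathbb E\delta^2$.

Now take $I$ projected steps along the common shared part of $d_0$. By non-expansiveness, the clients' shared variables just before averaging are within $s\Delta$ of this common point in $\|\cdot\|_2$. So averaging moves them by at most $s\Delta\le Cs^2X$.

Since $b'\ge b$, summing over the round gives

$$\sum_t\frac{\|z_{t+1}-z_t\|_2^2}{b_t}\le C\Big(\frac{s^2}{bI}+\frac{s^4}{b'}\Big)X^2=C\,\Gamma s^2X^2.$$

Iterate (14), using $A\le sX$, $A'^2/(bI)\le A'G^2$, and $(1-A/I)^{2I}\le1-A$, with the same inequality for $A'$. ∎

### C.3 Proof of Convergence Theorems

Let $\langle\cdot\rangle$ denote the average over rounds. The definition of $s$ gives

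$$\frac{\Gamma s^2}{MA}=\frac{s^{3/2}R^{1/2}}{bMI}+\frac{s^{7/2}R^{1/2}}{b'M}\le2s_0.$$

For problem (2), it also gives $A'\ge A$ and

$$\frac{\Gamma s^2}{A'}\le4\Gamma s^2+\frac{s^3R}{(bI)^2}+\frac{s^5R}{bb'I}\le10s_0.$$

By the choice of $b_0$, the initial values of $\mathsf e^2$ and $\mathsf e'^2$ are at most $CG$. Also $G/(AR)=G^2$. Summing the recursions of Lemma C.2 therefore yields

$$\langle\mathsf e^2\rangle+\langle\mathsf e'^2\rangle\le CG^2+Cs_0\langle X^2\rangle.$$

The initial value of $V$ is at most $C$, and $1/(sR)=G^2$. Summing Lemma C.1 yields

$$\langle\mathsf R^2\rangle\le C\big(G^2+\langle\mathsf e^2\rangle+\langle\mathsf e'^2\rangle\big).$$

None of these constants depends on $s_0$. Taking $s_0$ small gives $\langle X^2\rangle\le CG^2$.

Within a round, $\bar x_t$ stays within $CsX$ of its starting point in $\|\cdot\|_2$. Since $\nabla h$ is Lipschitz,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla h(\bar x_t)\|^2\le C\langle X^2\rangle\le\frac{C}{s_0}\,\mathcal E.$$

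This proves Theorems 3.5(b) and 4.1(b). ∎
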